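# Additive time series models with several seasons: Exact risks and the limits of the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time series of length $T$ made up of several periodic components, a smooth trend, and stationary noise. We ask when each part can be estimated as well as if the others were known. For a fixed number of known integer periods of order $o(T^{5/6})$, we find the asymptotic minimax risk of each periodic component, including its constant. For two coprime periods of common order $Q$ in this range, the oracle property holds if and only if $Q=o(T^{2/3})$, and the risk vanishes if and only if $Q=o(T^{3/4})$. For almost all known, fixed real periods and $\beta$-Hölder shapes with $\beta\le1$, the one-dimensional rate holds for $\beta>(\sqrt3-1)/2$. It fails below this value, where we determine the minimax exponent. A set of $k$ unknown integer periods of fixed strength can be recovered uniformly up to length $T^{(4k-1)/(8k-4)}$, apart from a logarithm, and not beyond. Finally, let the noise be a Lipschitz additive function of exogenous covariates plus an AR($p$) process with i.i.d. sub-Gaussian innovations. The AR parameters can then be estimated with their oracle limit, uniformly over a bounded number of unknown periods up to $Q$, if $Q\log T=o(T)$. This condition is also necessary. All lower bounds are for Gaussian noise.

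**KEYWORDS**

correlated errors, minimax risk, multiple seasonality, oracle property, period estimation

## 1 | INTRODUCTION

Records of electricity demand, sea levels, or stellar brightness often contain more than one cycle. It is common to give each cycle its own additive component; see De Livera, Hyndman, and Snyder (2011) and Dokumentov and Hyndman (2022). This leads to the model

$$Y_{t,T}=\sum_{j=1}^k s_j(t)+m_0\Big(\frac tT\Big)+W_t\qquad\text{for } t=1,\dots,T,\tag{1}$$

where $s_j$ has period $\theta_j$, $m_0$ is a smooth trend, and $\{W_t\}$ is stationary.

Vogt and Walsh (2019) analyzed the case of one known and fixed period, with $W_t$ composed of additive covariate effects and autoregressive errors. Their theory builds on the idea that time acts like a further regressor, independent of the others. It yields one-dimensional rates and, under an exogeneity condition, an oracle limit for the AR parameters. They noted that the period may grow with $T$ but did not determine how fast.

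In smooth additive models with random regressors, each component can be estimated as if the others were known (Horowitz, Klemelä, & Mammen, 2006). One may expect the same in (1) once every cycle has been observed many times. This is false. If $\theta_1$ and $\theta_2$ are coprime, there are frequencies $a/\theta_1$ and $a'/\theta_2$ at distance $1/(\theta_1\theta_2)$. A cosine at the first frequency belongs to $s_1$, and a cosine at the second belongs to $s_2$. Yet their squared distance over the sample is $O(T^3/(\theta_1\theta_2)^2)$. In Gaussian noise, the two components therefore cannot be separated consistently once $\theta_1\theta_2\ge T^{3/2}$. Without noise, $\theta_1+\theta_2-1$ observations identify them up to a constant (Fine & Wilf, 1965).

In this paper, we determine what such resonances cost. Our first three results assume a trend with a Lipschitz second derivative and a continuous, positive noise spectrum. All lower bounds are for Gaussian noise.

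1. *Long known periods.* For fixed $k$ and integer periods of order $o(T^{5/6})$, we obtain the exact asymptotic minimax risk. For two large coprime periods and white noise of variance $\sigma^2$, the risk for $s_1$ is
$$(1+o(1))\,\sigma^2\Big(\frac{\theta_1}{T}+\frac{\theta_1^2\theta_2^2}{T^3}\Big).$$
The first term is the oracle risk. For periods of equal order, the second term takes over at $T^{2/3}$.

2. *Fixed real periods.* For almost all known periods and $\beta$-Hölder shapes with $\beta\le1$, the minimax exponent is $\min\{2\beta/(2\beta+1),\,2\beta(1+\beta)/(2+\beta)\}$. The analogy with independent regressors thus breaks down below $\beta=(\sqrt3-1)/2$.

3. *Unknown periods.* Under a mild bound on the noise periodogram, $k$ integer periods of fixed strength can be recovered uniformly up to length $T^{(4k-1)/(8k-4)}$, apart from a logarithm. The exponent is sharp. If $k$ is unrestricted, the threshold is $\sqrt T$, with constant one.

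4. *AR parameters.* Assume Lipschitz components, exogenous covariates, and i.i.d. sub-Gaussian innovations. The oracle limit then survives a bounded number of unknown seasons, of any amplitude, with periods $o(T/\log T)$. This range is sharp, and it extends far beyond the range in which the seasons can be separated.

Earlier statistical work mainly concerns fixed periods. Sun, Hart, and Genton (2012) and Vogt and Linton (2014) estimated one unknown integer period, the latter in the presence of a trend and over a growing search range. Hall and Yin (2003) separated smooth periodic functions observed at random times. Gassiat and Lévy-Leduc (2006) estimated the periods of a superposition efficiently, and Chen, Cheng, and Wu (2014) treated modulated oscillations with separated frequencies. Tenneti and Vaidyanathan (2018) studied the record length that identifies integer periods without noise. For $k=2$, the seasonal part of (1) is a two-way fixed effects design, for which Jochmans and Weidner (2019) gave variance bounds in terms of a spectral gap.

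The closest mathematical work is on super-resolution (Donoho, 1992; Demanet & Nguyen, 2015; Batenkov, Demanet, Goldman, & Yomdin, 2020; Li & Liao, 2021). From it we take the principle that a cluster of $r$ frequencies amplifies noise by the $(r-1)$th power of its inverse scaled width. We also borrow the use of divided differences and of products of interpolating polynomials. Here, the number of frequencies diverges, the clusters are dictated by the arithmetic of the periods, and exact constants are needed. To our knowledge, the risk formulas and thresholds above are new.

Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 | MODEL

We write $e(x)=\exp(2\pi ix)$ and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. Frequencies are taken modulo one. Except in Section 4.3, the periods form a set $S=\{\theta_1,\dots,\theta_k\}\subset\{1,\dots,Q\}$, where $S$ and $Q$ may depend on $T$. The real sequences $s_j$ are unrestricted apart from their periodicity. Their sum has the expansion

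$$s(t)=\sum_{\omega\in\Lambda(S)}c_\omega e(\omega t),\qquad \Lambda(S)=\{a/\theta:\ \theta\in S,\ a\in\mathbb Z\}.$$

Let $V(S)\subset\mathbb R^T$ be the space of all such real sums, restricted to $t=1,\dots,T$.

A frequency shared by two periods cannot be attributed to either. We therefore let $\Lambda_j$ consist of the nonzero multiples of $1/\theta_j$ that are not multiples of any other $1/\theta_l$. Our target is

$$s_j^\circ(t)=\sum_{\omega\in\Lambda_j}c_\omega e(\omega t).$$

For pairwise coprime periods, this is $s_j$ minus its mean. The risk of an estimator $\tilde s_j$ is $\theta_j^{-1}\sum_{t=1}^{\theta_j}\mathbb E(\tilde s_j(t)-s_j^\circ(t))^2$.

Given $\omega\in\Lambda(S)$, choose for each $\theta\in S$ with $\theta\omega\notin\mathbb Z$ a multiple of $1/\theta$ nearest to $\omega$. We call these frequencies the *neighbors* of $\omega$ and denote their set by $\mathcal N(\omega)$. Put

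$$\delta_T(\omega)=\min_{(b_\nu)}\frac1T\sum_{t=1}^T\Big|e(\omega t)-\sum_{\nu\in\mathcal N(\omega)}b_\nu e(\nu t)\Big|^2\in(0,1].\tag{2}$$

This is a regression on at most $k-1$ variables, however long the periods are.

For the results on the error dynamics, we adopt the specification of Vogt and Walsh (2019),

$$W_t=\sum_{j=1}^dm_j(X_t^j)+\varepsilon_t,\qquad \varepsilon_t=\sum_{i=1}^p\phi_i^*\varepsilon_{t-i}+\eta_t,\tag{3}$$

with observed covariates $X_t\in[0,1]^d$ and known order $p$.

## 3 | ESTIMATION PROCEDURE

### 3.1 | Estimation of the periodic components

Let $\Delta$ be the forward difference operator. For given $S$, we minimize

$$\sum_{t=1}^T(Y_{t,T}-s(t)-g_t)^2+T^5\sum_{t=1}^{T-3}(\Delta^3g_t)^2\tag{4}$$

over $s\in V(S)$ and $g\in\mathbb R^T$. With $\tilde c_\omega$ denoting the fitted coefficients, we set $\tilde s_j(t)=\sum_{\omega\in\Lambda_j}\tilde c_\omega e(\omega t)$. This is ordinary penalized least squares. It does not use the noise spectrum.

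### 3.2 | Estimation of the periods

Call a nonempty set $S\subset\{1,\dots,Q\}$ *adequate* if there are $s'\in V(S)$ and $g\in\mathbb R^T$ with

$$T^5\sum_t(\Delta^3g_t)^2\le\log^2T,\qquad \sup_\nu\Big|\sum_{t=1}^T(Y_{t,T}-s'(t)-g_t)e(\nu t)\Big|\le\sqrt T\log T.\tag{5}$$

Let $S_1$ be an adequate set with the fewest elements. Among the adequate sets with $\Lambda(S)\subset\Lambda(S_1)$, choose one that minimizes $|\Lambda(S)|$. Deleting each element that divides another gives the estimator $\tilde S$. If no set is adequate, put $\tilde S=\{1\}$. The procedure does not use $k$.

### 3.3 | Estimation of the AR parameters

Divide $[0,1]$ into $\lceil T^{1/3}\rceil$ equal bins. Let $U\subset\mathbb R^T$ be spanned by the bin indicators of $t/T,X_t^1,\dots,X_t^d$. Let $M_S$ be the orthogonal projector onto $(V(S)+U)^\perp$, and let $n_S$ be its rank. With $Y$ the data vector and $J$ the $T\times T$ lag matrix, define

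$$\tilde\gamma_S(r)=Y^\top M_SJ^rM_SY/n_S\qquad\text{for }r=0,\dots,p.$$

The estimator $\tilde\phi$ solves the Yule–Walker equations based on these residual autocovariances. If the periods are known, we use the true $S$. Otherwise, we minimize $\tilde\gamma_S(0)$ over the nonempty subsets of $\{1,\dots,Q\}$ with at most $k$ elements. The oracle estimator $\hat\phi$ is based on $\hat\gamma(r)=\varepsilon^\top J^r\varepsilon/T$ instead.

## 4 | ASYMPTOTICS

### 4.1 | Assumptions

Unless stated otherwise, $k$ is fixed. Each theorem uses some of the following conditions.

- **(H1)** The process $\{W_t\}$ is stationary with mean zero. Its spectral density $f$ is continuous and positive, and is normalized so that $\sigma_W^2=\mathbb EW_t^2=\int_0^1f$.
- **(H2)** The functions $m_0,m_0',m_0''$ and the Lipschitz constant of $m_0''$ are bounded by a constant $B$.
- **(H3)** $\sup_\nu|\sum_{t=1}^TW_te(\nu t)|=o_p(\sqrt T\log T)$.
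- **(H4)** Model (3) holds, and $m_0,\dots,m_d$ are Lipschitz with constant $B$. The process $\{\varepsilon_t\}$ is stationary, causal, and independent of $\{X_t\}$. Its innovations are i.i.d., centered, and sub-Gaussian with variance $\sigma^2>0$.

For Gaussian noise, (H1) implies (H3), since the supremum is then $O_p(\sqrt{T\log T})$. Condition (H4) places no restriction on the dynamics of the covariates.

### 4.2 | Asymptotics for long known periods

The first theorem reduces the minimax problem to the small regressions (2).

**Theorem 1.** *Let (H1) and (H2) hold, and let $Q=o(T^{5/6})$. Uniformly in $S$, $s$, and $m_0$, the risk of $\tilde s_j$ is $(1+o(1))R_j$, where*

$$R_j=\frac1T\sum_{\omega\in\Lambda_j}\frac{f(\omega)}{\delta_T(\omega)}.$$

*If $\{W_t\}$ is Gaussian, every estimator has maximal risk over $s\in V(S)$ at least $(1-o(1))R_j$, even if $m_0$ and $f$ are known.*

For $k=1$ and $\theta_1\to\infty$, this gives the oracle risk $\sigma_W^2\theta_1/T$. To evaluate $R_1$ for several pairwise coprime periods, let $\theta_l^*$ be the inverse of $\theta_l$ modulo $\theta_1$, and put

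$$\bar f(x)=\frac6{\pi^2}\sum_{n\ge1}\frac{f(nx)}{n^2},\qquad \rho=\frac{Q^2}T.$$

**Theorem 2.** *Let (H1) hold, let $k\ge2$ and $Q=o(T^{5/6})$, and let the periods be pairwise coprime with $\theta_1\to\infty$.*

*(a) If $k=2$, then*

$$R_1=(1+o(1))\Big\{\sigma_W^2\frac{\theta_1}T+\sum_{l=2}^k\bar f\Big(\frac{\theta_l^*}{\theta_1}\Big)\frac{\theta_1^2\theta_l^2}{T^3}\Big\}.\tag{6}$$

*If $k\ge3$, then (6) holds for all but $o(Q^k)$ of the pairwise coprime tuples in $[Q/2,Q]^k$.*

*(b) There are constants $\kappa,C>0$ such that all pairwise coprime tuples in $[Q/2,Q]^k$ satisfy*

$$\kappa\rho^2-o(Q)\le TR_1-\sigma_W^2\theta_1\le C\rho^{2k-2}+o(Q).$$

*For some of these tuples, the left-hand side can be replaced by $\kappa\rho^{2k-2}-o(Q)$.*

Pairwise coprime tuples have positive density, so the exceptions in (a) form a vanishing fraction. We say that the *oracle property* holds if the ratio of the minimax risk to the oracle risk tends to one. Comparing the terms in Theorem 2 gives the following result.

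**Corollary 1.** *Let the assumptions of Theorems 1 and 2 hold, with Gaussian noise and periods in $[Q/2,Q]$. For $k=2$, and for $k\ge3$ outside the exceptional set,*

- *the oracle property holds if and only if $Q=o(T^{2/3})$;*
- *the minimax risk tends to zero if and only if $Q=o(T^{3/4})$.*

*Both conditions are necessary for every tuple. The oracle property holds for all tuples if and only if $Q=o(T^{(2k-2)/(4k-5)})$.*

The second term in (6) can be large even when many cycles are observed. For white noise, two coprime periods near $10^4$, and $T=2\cdot10^5$, it is about 25 times the first.

### 4.3 | Asymptotics for fixed real periods

Resonances also occur when the periods do not grow. Let $s_j(t)=\psi_j(\alpha_jt)$, where the frequencies $\alpha_j=1/\theta_j\in(0,1)$ are fixed and known. The shapes $\psi_j$ have period one, and we assume

$$|\psi_j|\le B,\qquad|\psi_j(x)-\psi_j(y)|\le B|x-y|^\beta,\qquad\int_0^1\psi_1=0.$$

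Let $R_T(\alpha,\beta)$ be the minimax value of $\mathbb E\int_0^1(\tilde\psi_1-\psi_1)^2$ over these shapes and the trends in (H2).

**Theorem 3.** *Let $k\ge2$ and $0<\beta\le1$, and let $\{W_t\}$ be Gaussian and satisfy (H1). Put $\beta^*=(\sqrt3-1)/2$. For Lebesgue-almost every $\alpha\in(0,1)^k$,*

$$R_T(\alpha,\beta)\asymp T^{-\frac{2\beta}{2\beta+1}}\quad\text{if }\beta>\beta^*,\qquad R_T(\alpha,\beta)=T^{-\frac{2\beta(1+\beta)}{2+\beta}+o(1)}\quad\text{if }\beta\le\beta^*.$$

For almost every $\alpha$, the phases $(\alpha_1t,\dots,\alpha_kt)$ are equidistributed on the torus. If they were independent uniform regressors, the other components would act as bounded noise, and the first rate would hold for every $\beta$. The slower rate arises because a harmonic of $\psi_2$ nearly cancels a harmonic of $\psi_1$, while the fine structure of $\psi_2$ absorbs what is left.

### 4.4 | Asymptotics for the period estimator

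Let $\mathcal S(k,Q,b)$ be the class of sums of at most $k$ periodic sequences with the following properties. The periods lie in $\{2,\dots,Q\}$, and none divides another. For each period $\theta$, we have $\sum|c_\omega|^2\ge b^2$, where the sum runs over the fractions with reduced denominator $\theta$. We say that *recovery is possible* if some estimator equals the true set of periods with probability tending to one, uniformly over this class and the trends in (H2).

**Theorem 4.** *Let (H1)–(H3) hold, and fix $b>0$ and $\tau\in(0,1)$.*

*(a) If $Q^{8k-4}\log^2T=o(T^{4k-1})$, then $\tilde S$ achieves recovery on $\mathcal S(k,Q,b)$.*

*(b) If $T^{4k-1}=O(Q^{8k-4})$ and the noise is Gaussian, recovery on $\mathcal S(k,Q,b)$ is impossible.*

*(c) If $Q^2\le(1-\tau)T$, then $\tilde S$ achieves recovery on $\mathcal S(\infty,Q,b)$. If $Q^2\ge(1+\tau)T$ and the noise is Gaussian, recovery on this class is impossible.*

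The critical exponent is $3/4$ for one period and $7/12$ for two, and it decreases to $1/2$. The transition in (c) does not come from a parameter count. At $Q=\sqrt T$, there are only about $3T/\pi^2$ candidate frequencies.

### 4.5 | Asymptotics for the AR parameter estimators

Let $\Gamma_n$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. The oracle estimator satisfies $\sqrt T(\hat\phi-\phi^*)\xrightarrow{d}N(0,\sigma^2\Gamma_p^{-1})$; see Brockwell and Davis (1991, theorem 8.1.1). We first consider unknown periods.

**Theorem 5.** *Let (H4) hold, and let $Q\le T/(2k)$.*

*(a) Uniformly over all sums $s$ of at most $k$ sequences with periods at most $Q$,*

$$\tilde\phi-\hat\phi=O_p\Big(\frac{\sqrt{Q\log T}}T+T^{-2/3}\Big).$$

*In particular, $\tilde\phi$ has the oracle limit if $Q\log T=o(T)$.*

*(b) Let the innovations be Gaussian, let $d=0$ and $m_0=0$, and suppose that $T=O(Q\log T)$. Put $\lambda=\kappa\sqrt{Q\log T}/T$ with a small constant $\kappa>0$, and let $\phi_T=\phi^*+(\lambda,0,\dots,0)$. There are $\sigma_T^2=\sigma^2+O(\lambda)$ and a prior on sequences $s$ with a single period at most $Q$ for which the total variation distance between the following laws of the data tends to zero:*

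- *the law under $(\phi^*,\sigma^2)$ with $s=0$;*
- *the law under $(\phi_T,\sigma_T^2)$ with $s$ drawn from the prior.*

*Hence, no estimator has the oracle limit uniformly in $s$ and locally uniformly in $(\phi^*,\sigma^2)$. If $Q\log T/T\to\infty$, none is uniformly $\sqrt T$-consistent.*

With known periods, the seasonal parameters may use up almost the entire sample.

**Theorem 6.** *Let (H4) hold with Gaussian innovations, and let $S$ be known. If $n=T-|\Lambda(S)|$ satisfies $n/T^{2/3}\to\infty$, then*

$$\sqrt n(\tilde\phi-\phi^*)\xrightarrow{d}N(0,\sigma^2\Gamma_p^{-1}).$$

Removing the seasons thus costs only their degrees of freedom. There is no incidental parameter bias of the kind found by Nickell (1981), however ill-conditioned the seasonal design is. The reason is the trace formula in Lemma 3.

## 5 | EXTENSIONS

The restriction $Q=o(T^{5/6})$ in Theorems 1 and 2 comes from the trend. If $m_0$ has $r$ bounded derivatives, one can use the penalty $T^{2r-1}\sum_t(\Delta^rg_t)^2$ in (4). Replacing the third power in (A3) below by the $r$th then gives both theorems for $Q=o(T^{1-1/(2r)})$.

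Three questions remain open. Parts (a) and (b) of Theorem 4 differ by a logarithmic factor. The search in Section 3.2 is combinatorial when $k$ is unrestricted. Finally, Theorems 5 and 6 require the covariates to be independent of the errors, which Vogt and Walsh (2019) did not need for a single fixed period.

## REFERENCES

Batenkov, D., Demanet, L., Goldman, G., & Yomdin, Y. (2020). Conditioning of partial nonuniform Fourier matrices with clustered nodes. *SIAM Journal on Matrix Analysis and Applications*, 41, 199–220.

Brockwell, P. J., & Davis, R. A. (1991). *Time series: Theory and methods* (2nd ed.). Springer.

Chen, Y.-C., Cheng, M.-Y., & Wu, H.-T. (2014). Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. *Journal of the Royal Statistical Society, Series B*, 76, 651–682.

De Livera, A. M., Hyndman, R. J., & Snyder, R. D. (2011). Forecasting time series with complex seasonal patterns using exponential smoothing. *Journal of the American Statistical Association*, 106, 1513–1527.

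Demanet, L., & Nguyen, N. (2015). The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

Dokumentov, A., & Hyndman, R. J. (2022). STR: Seasonal-trend decomposition using regression. *INFORMS Journal on Data Science*, 1, 50–62.

Donoho, D. L. (1992). Superresolution via sparsity constraints. *SIAM Journal on Mathematical Analysis*, 23, 1309–1331.

Fine, N. J., & Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16, 109–114.

Gassiat, E., & Lévy-Leduc, C. (2006). Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. *Journal of Time Series Analysis*, 27, 877–910.

Hall, P., & Yin, J. (2003). Nonparametric methods for deconvolving multiperiodic functions. *Journal of the Royal Statistical Society, Series B*, 65, 869–886.

Horowitz, J., Klemelä, J., & Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*, 12, 271–298.

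Jochmans, K., & Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*, 87, 1543–1560.

Li, W., & Liao, W. (2021). Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Applied and Computational Harmonic Analysis*, 51, 118–156.

Montgomery, H. L., & Vaughan, R. C. (1974). Hilbert's inequality. *Journal of the London Mathematical Society (2)*, 8, 73–82.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49, 1417–1426.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82), 1–9.

Soundararajan, K. (2019). Equidistribution of zeros of polynomials. *American Mathematical Monthly*, 126, 226–236.

Sun, Y., Hart, J. D., & Genton, M. G. (2012). Nonparametric inference for periodic sequences. *Technometrics*, 54, 83–96.

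Tenneti, S. V., & Vaidyanathan, P. P. (2018). Minimum data length for integer period estimation. *IEEE Transactions on Signal Processing*, 66, 2733–2745.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Vogt, M., & Linton, O. (2014). Nonparametric estimation of a periodic sequence in the presence of a smooth trend. *Biometrika*, 101, 121–140.

Vogt, M., & Walsh, C. (2019). Estimating nonlinear additive models with nonstationarities and correlated errors. *Scandinavian Journal of Statistics*, 46, 160–199.

Wang, L., Brown, L. D., Cai, T. T., & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36, 646–664.

## APPENDIX A

## AUXILIARY RESULTS

The positive constants $C$ and $\kappa$ may change from line to line, and $T$ is assumed large. For $w\in\mathbb C^T$, let $\|w\|$ be the Euclidean norm and put $\hat w(\nu)=\sum_tw_te(\nu t)$. Under (H1), $\mathbb E|\sum_tw_tW_t|^2=\int_0^1|\hat w|^2f$.

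We use the following form of the *large sieve* (Montgomery & Vaughan, 1974). If frequencies $\nu_i$ are at least $\eta$ apart modulo one, the Gram matrix of the vectors $(e(\nu_it))_{t=1}^n$ has its eigenvalues in $[n-1/\eta,\,n+1/\eta]$.

Fix $\omega\in\Lambda(S)\setminus\{0\}$. Call $w$ *unbiased* if $\hat w(\omega)=1$ and $\hat w$ vanishes on the rest of $\Lambda(S)$. Call it *admissible* if, in addition, $\hat w(\nu)=(e(\nu)-1)^3\hat z(\nu)$ for some $z\in\mathbb C^{T-3}$. In that case, all $s\in V(S)$ and $g\in\mathbb R^T$ satisfy

$$\sum_tw_t(s(t)+g_t)=c_\omega+\sum_tz_t\Delta^3g_t.\tag{A1}$$

For $x\notin\mathbb Z$ and $n\in\mathbb N\cup\{\infty\}$, the integer $\ell=\ell(x,n)=\min\{n,\lfloor1/(2\langle x\rangle)\rfloor\}$ satisfies

$$|1-e(\ell x)|\ge4\ell\langle x\rangle\ge\min\{1,4n\langle x\rangle\}.\tag{A2}$$

Taking $\ell=\ell(\omega,\infty)\le Q/2$, define

$$F_0(\nu)=\Big(\frac{1-e(\ell\nu)}{1-e(\ell\omega)}\Big)^3.\tag{A3}$$

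Then $F_0(\omega)=1$, $|F_0|\le8$, and $|F_0(\nu)/(e(\nu)-1)^3|\le Q^3$.

Finally, let $y_\theta(\omega)=\theta/(T\langle\theta\omega\rangle)$ if $\theta\omega\notin\mathbb Z$, and $y_\theta(\omega)=0$ otherwise. In the first case, the corresponding neighbor lies at distance $1/(Ty_\theta(\omega))$ from $\omega$. Put $\Pi(\omega)=\prod_{\theta\in S}(1+y_\theta(\omega))$.

**Lemma 1.** *Let $|S|\le k$ and $Q=o(T)$. There is an admissible $w$ with*

$$\|w\|\le\frac{C\Pi(\omega)}{\sqrt T},\qquad\|z\|\le\frac{CQ^3\Pi(\omega)}{\sqrt T},\qquad\int_0^1|\hat w|\le\frac{C\Pi(\omega)}T.\tag{A4}$$

*If $k\ge2$, then for all integers $q,\theta\le Q$,*

$$\Pi(\omega)^2\le C\Big(1+\sum_{\theta'\in S}y_{\theta'}(\omega)^{2k-2}\Big),\qquad\sum_{a=1}^{q-1}y_\theta(a/q)^{2k-2}\le C\rho^{2k-2}.\tag{A5}$$

*Proof.* Put $n=\lfloor T/(k+4)\rfloor$. Let $\hat w(\nu)$ be the product of $F_0(\nu)$, the factor $(n^{-1}\sum_{t=1}^ne((\nu-\omega)t))^2$, and one factor for each $\theta\in S$, namely,

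$$\frac1\theta\sum_{t=0}^{\theta-1}e((\nu-\omega)t)\quad\text{if }\theta\omega\in\mathbb Z,\qquad\frac{1-e(\ell\theta\nu)}{1-e(\ell\theta\omega)}\quad\text{otherwise},$$

where $\ell=\ell(\theta\omega,\lfloor n/\theta\rfloor)$. All factors equal one at $\omega$, and the total degree is at most $T$. The factor for $\theta$ vanishes at every multiple of $1/\theta$ other than $\omega$. By (A2), it is bounded by $C(1+y_\theta(\omega))$. The squared average is bounded by one and has $L^1$-norm $1/n$. This proves (A4).

At most $k-1$ of the numbers $y_{\theta'}(\omega)$ are nonzero, which gives the first part of (A5). For the second, let $g=\gcd(q,\theta)$. The map $a\mapsto a\theta$ modulo $q$ is $g$-to-one onto the multiples of $g$. The sum is therefore at most $2g\sum_{i\ge1}(\theta q/(Tgi))^{2k-2}\le C\rho^{2k-2}$. ∎

Let $r\in\mathbb C^T$ be the residual vector of the regression (2), and put $w^\circ=\bar r/\|r\|^2$. Every unbiased $w$ satisfies $\sum_tw_tr_t=1$. Hence, $w-w^\circ$ is orthogonal to $w^\circ$, and

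$$\|w\|^2=\|w^\circ\|^2+\|w-w^\circ\|^2,\qquad\|w^\circ\|^2=\frac1{T\delta_T(\omega)}.\tag{A6}$$

In particular, Lemma 1 gives $1/\delta_T(\omega)\le C\Pi(\omega)^2$.

**Lemma 2.** *Let $Q=o(T^{5/6})$. The following statements hold along any sequence of sets $S$ with $|S|\le k$ and frequencies $\omega\in\Lambda(S)\setminus\{0\}$.*

*(a) The minimum of $\|w\|^2+T^{-5}\|z\|^2$ over admissible $w$ is $(1+o(1))\|w^\circ\|^2$.*

*(b) For each $\eta>0$, $\int_{\langle\nu-\omega\rangle>\eta}|\hat w^\circ(\nu)|^2d\nu=o(\|w^\circ\|^2)$.*

*(c) Write the neighbors as $\nu_i=\omega+x_i/T$ with $|x_i|\le T/2$. If all $|x_i|$ diverge, then $\delta_T(\omega)\to1$. If $x_1\to0$ and the others diverge, then $\delta_T(\omega)\sim\pi^2x_1^2/3$. If all $x_i$ are bounded, then $\delta_T(\omega)=O(\prod_ix_i^2)$.*

*Proof.* By passing to subsequences, we may assume that $x_1,\dots,x_m$ converge and that the remaining $|x_i|$ diverge. We call these two groups of neighbors near and far.

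We first construct a short filter that removes all frequencies except $\omega$ and its near neighbors. For $\theta\in S$, let $\nu_\theta$ be the chosen multiple of $1/\theta$ nearest to $\omega$, which may be $\omega$ itself. Take the product of $F_0(\nu)$ and the following factors:

- $\theta^{-1}\sum_{t=0}^{\theta-1}e((\nu-\nu_\theta)t)$ for each $\theta\in S$;
- $1-e(\ell_i(\nu-\nu_i))$ with $\ell_i=\ell(\omega-\nu_i,\infty)=o(T)$ for each far neighbor.

Each factor is bounded and has modulus at least $2/\pi$ at $\omega$. Normalizing the product gives a polynomial $F$ in $e(\nu)$ of degree $D=o(T)$, with $F(\omega)=1$ and $|F|\le C$. It vanishes on $\Lambda(S)\setminus\{\omega,\nu_1,\dots,\nu_m\}$. By Bernstein's inequality for trigonometric polynomials,

$$|F(\nu)-1|\le CD\langle\nu-\omega\rangle.\tag{A7}$$

We next treat the near neighbors. For $v\in[0,1]$, let $G_i(v)$ be the divided difference of $x\mapsto e(xv)$ at $x_1,\dots,x_i$. Let $G(v)$ be the divided difference at $x_1,\dots,x_m,0$. The functions $G_1,\dots,G_m$ span the same space as $e(x_1v),\dots,e(x_mv)$. With $P_T=\prod_{i\le m}(-x_i)$, Newton's interpolation formula shows that $1-P_TG$ lies in this space. By the Hermite–Genocchi formula, $G_1,\dots,G_m,G$ converge in $C^1[0,1]$ to divided differences with possibly repeated nodes. These limits are linearly independent.

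Let $h_T$ be the residual function from regressing $G$ on $G_1,\dots,G_m$ at the points $t/T$ with $1\le t\le T-D$. The normalized Gram matrices converge. Hence, $h_T\to h$ in $C^1$, where $h\ne0$ is the corresponding residual in $L^2[0,1]$. Define

$$u_t=\frac{e(-\omega t)\,\overline{h_T(t/T)}}{P_T\sum_{t'\le T-D}|h_T(t'/T)|^2}\qquad\text{for }1\le t\le T-D.$$

Then $\hat u(\omega)=1$, $\hat u(\nu_i)=0$ for $i\le m$, and $\|u\|^2\sim1/(TP_T^2\int|h|^2)$. Summation by parts gives $|\hat u(\nu)|\le C\|u\|/(\sqrt T\langle\nu-\omega\rangle)$, so that

$$\int_{\langle\nu-\omega\rangle>K/T}|\hat u(\nu)|^2d\nu\le C\|u\|^2/K\qquad\text{for all }K>0.\tag{A8}$$

Now put $\hat w=F\hat u$. This $w$ is admissible, with $T^{-5}\|z\|^2\le CQ^6T^{-5}\|u\|^2=o(\|u\|^2)$. By (A7) and (A8), $\|w-u\|=o(\|u\|)$.

Using only the near neighbors in (2) gives $\delta_T(\omega)\le(1+o(1))P_T^2\int|h|^2$, that is, $\|u\|\le(1+o(1))\|w^\circ\|$. Since $\|w^\circ\|\le\|w\|$ by (A6), the three norms are asymptotically equal. This proves (a). It also gives $\|w^\circ-u\|=o(\|u\|)$ by (A6), so (b) follows from (A8).

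Finally, we have shown that $\delta_T(\omega)\sim P_T^2\int|h|^2$. If $m=0$, then $h=1$. If $m=1$ and $x_1\to0$, then $h(v)=2\pi i(v-1/2)$. This proves (c). ∎

The last lemma is the key to Theorems 5 and 6. Its proof bounds power sums of zeros by a device from the proof of the Erdős–Turán theorem; see Soundararajan (2019).

**Lemma 3.** *Let $|S|\le k$, and suppose that $M=M_S$ has rank $n\ge1$. Let $K_1,\dots,K_m$ be $T\times T$ Toeplitz matrices whose symbols $a_1,\dots,a_m$ are fixed and have exponentially decaying Fourier coefficients. Uniformly in $S$ and the covariates,*

$$\operatorname{tr}(MK_1MK_2\cdots MK_m)=n\int_0^1a_1\cdots a_m+O(\dim U+\log T).$$

*Proof.* Dropping $U$ changes $M$ by a projector of rank at most $\dim U$, so we may take $U=\{0\}$. Identify $v\in\mathbb R^T$ with the polynomial $\sum_tv_tz^{t-1}$. The range of $M$ then consists of the polynomials $Aq$ with $\deg q<n$, where

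$$A(z)=\prod_{\omega\in\Lambda(S)}(z-e(\omega)).$$

The matrix $J$ maps $Aq$ into this range if $\deg q<n-1$, and $J^\top$ does so if $q(0)=0$. Hence, $(I-M)JM$ and $MJ(I-M)$ have rank at most one, and $MJ-JM$ has trace norm at most two.

Write $J_r=J^r$ and $J_{-r}=J_r^\top$ for $r\ge0$. Both $JJ^\top$ and $J^\top J$ differ from $I$ by a projector of rank one. Therefore, $MJ_{r_1}\cdots MJ_{r_m}$ differs from $MJ_{r_1+\dots+r_m}$ by at most $C\sum_i|r_i|$ in trace norm. Similarly, $|\operatorname{tr}(MJ^r)-\operatorname{tr}Z^r|\le Cr$, where $Z$ is the restriction of $MJM$ to the range of $M$. After expanding each $K_i$ in the $J_r$, it remains to show that

$$|\operatorname{tr}Z^r|\le Cr\log T\qquad\text{for }r\ge1.\tag{A9}$$

Let $\Phi$ be the monic polynomial of degree $n$ that minimizes the coefficient norm $\|A\Phi\|$. Then $A\Phi$ is orthogonal to the range of $M$. So $Z$ acts on $q$ as multiplication by $z$ modulo $\Phi$, and its characteristic polynomial is $\Phi$. Since $\|Z\|\le1$, all zeros $\zeta$ of the monic polynomial $A\Phi$ lie in the closed unit disc.

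It follows that $L(\nu)=\log|(A\Phi)(e(\nu))|$ satisfies $\int L=0$ and $\int L(\nu)e(r\nu)d\nu=-\sum_\zeta\zeta^r/(2r)$. Jensen's inequality and $\|A\Phi\|\le\|Az^n\|=\|A\|$ now give

$$\Big|\operatorname{tr}Z^r+\sum_{\omega\in\Lambda(S)}e(r\omega)\Big|\le2r\int|L|=4r\int\max(L,0)\le4r\log(1+\|A\|).$$

By inclusion–exclusion, the indicator of $\Lambda(S)$ is a signed sum of fewer than $2^k$ indicators of grids $\{a/g:a\in\mathbb Z\}$. The sum of $e(r\omega)$ over such a grid is $g$ if $g$ divides $r$, and zero otherwise. Hence, $|\sum_\omega e(r\omega)|\le2^kr$.

For the same reason, $A$ is a product of fewer than $2^k$ factors $(z^g-1)^{\pm1}$. Each has modulus at most $T$ on the circle $|z|=1-1/T$. As $\deg A<T$, Parseval's identity on that circle gives $\|A\|\le3T^{2^k}$. This proves (A9). ∎

## APPENDIX B

## PROOFS OF THEOREMS 1–4

### Proof of Theorem 1

Criterion (4) is least squares with response $(Y,0)$ and regression function $(s+g,T^{5/2}\Delta^3g)$. By the Gauss–Markov characterization, $\tilde c_\omega=\sum_tw_tY_{t,T}$, where $w$ minimizes $\|w\|^2+T^{-5}\|z\|^2$ among admissible vectors. Lemma 2(a) and (A6) yield

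$$\|w-w^\circ\|^2+T^{-5}\|z\|^2=o(\|w^\circ\|^2).$$

By (A1) and (H2), the squared bias is at most $B^2T^{-5}\|z\|^2$, which is negligible. By Lemma 2(b) and the uniform continuity of $f$, the variance is $(1+o(1))f(\omega)\|w^\circ\|^2$. These statements are uniform because Lemma 2 holds along every sequence. Summing over $\Lambda_j$ and using Parseval's identity proves the first claim.

For the lower bound, set $m_0=0$. We then have a Gaussian linear model with known covariance and unrestricted coefficients. Generalized least squares is minimax in this model, since its constant risk is the limit of the Bayes risks under increasingly diffuse Gaussian priors. Its weight vector $w$ for $c_\omega$ is unbiased, so

$$\|w^\circ\|^4=\Big|\int\hat w\,\overline{\hat w^\circ}\Big|^2\le\int|\hat w|^2f\cdot\int|\hat w^\circ|^2/f.$$

By Lemma 2(b), the last integral is $(1+o(1))\|w^\circ\|^2/f(\omega)$. The variance is thus at least $(1-o(1))f(\omega)\|w^\circ\|^2$, and we sum over $\Lambda_j$. ∎

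### Proof of Theorem 2

For $\omega=a/\theta_1\in\Lambda_1$, let $n_l$ be the residue of $a\theta_l$ modulo $\theta_1$ in $(-\theta_1/2,\theta_1/2]$. The map $\omega\mapsto n_l$ is a bijection onto the nonzero residues, with inverse $\omega=n_l\theta_l^*/\theta_1$. Put $\rho_l=\theta_1\theta_l/T$, so that $y_l:=y_{\theta_l}(\omega)=\rho_l/|n_l|$. In all cases of the theorem, $\rho_l\asymp\rho_2=o(\theta_1)$.

**(a)** Call a tuple *regular* if

$$\sum_{\omega\in\Lambda_1}\prod_{l\in I}y_l\le\frac{\rho_2}{\log T}\qquad\text{for all }I\subset\{2,\dots,k\}\text{ with }|I|\ge2.\tag{B1}$$

Every pair is regular. For $k\ge3$, fix $\theta_1$ and a frequency $\omega\in\Lambda_1$ with reduced denominator $q$. Each residue class modulo $q$ contains at most $2Q/q$ integers of $[Q/2,Q]$. The average of $y_\theta(\omega)$ over $\theta\in[Q/2,Q]$ is thus at most $C(Q/T)\log T$. Hence, the average of the left-hand side of (B1) over all tuples is at most $CQ(Q/T)^2\log^2T$. By Markov's inequality, at most $CQ^k(Q/T)\log^3T=o(Q^k)$ tuples are not regular.

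Take a sequence of regular tuples and a large integer $K$. Split $\Lambda_1$ into three sets:

- $\Omega_1$, where $|n_l|\le K$ for some $l$;
- $\Omega_2$, the remaining frequencies with $y_l>1/K$ for some $l$;
- $\Omega_3$, all other frequencies.

We have $|\Omega_1\cup\Omega_2|\le CK(1+\rho_2)=o(\theta_1)$. By Lemma 2(c), $\delta_T$ tends to one uniformly on $\Omega_3$ as first $T\to\infty$ and then $K\to\infty$. In the same sense, a Riemann sum gives $\sum_{\Omega_3}f/\delta_T=(1+o(1))\sigma_W^2\theta_1$.

On $\Omega_2$, we expand the bound $1/\delta_T\le C\prod_l(1+y_l^2)$ and use (B1). This gives

$$\sum_{\Omega_2}f/\delta_T\le C\big(|\Omega_2|+\rho_2^2/K+\rho_2^2/\log^2T\big).$$

Finally, consider $\Omega_1$. Along subsequences with bounded $\rho_2$, both its contribution and $\sum_l\rho_l^2$ are $O(1)=o(\theta_1)$. So let $\rho_2\to\infty$. If $|n_l|\le K$, then $y_l\to\infty$, while (B1) gives $y_{l'}\le CK/\log T$ for $l'\ne l$. The frequencies arising from different $l$ are therefore distinct, and Lemma 2(c) yields

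$$\sum_{\Omega_1}f/\delta_T\sim\sum_{l=2}^k\ \sum_{0<|n|\le K}\frac{3\rho_l^2}{\pi^2n^2}f\Big(\frac{n\theta_l^*}{\theta_1}\Big).$$

Letting $K\to\infty$ proves (6).

**(b)** The treatment of $\Omega_3$ did not use regularity. By (A5), the other two sets contribute at most $o(Q)+C\rho^{2k-2}$. This is the upper bound.

For the lower bound, we use $\delta_T\le1$ at all frequencies but one. At the frequency with $n_2=1$, comparison with the corresponding neighbor gives $\delta_T\le(2\pi/\rho_2)^2$.

For the last claim, we may assume $\rho\ge1$. Take $\theta_l=1+(n+l)k!$, with $n$ chosen so that these numbers lie in $[Q/2,Q]$. They are pairwise coprime. The neighbors of $1/\theta_1$ are the $k-1$ frequencies $1/\theta_l$, all at distance $O(Q^{-2})$. Lemma 2(c) gives $\delta_T(1/\theta_1)\le C\rho^{2-2k}$. ∎

### Proof of Theorem 3

Fix a small rational $\tau>0$. Multiplicative constants may depend on $\alpha$ and $\tau$, but constants in exponents do not. By the Borel–Cantelli lemma, almost every $\alpha$ has the following properties. The numbers $1,\alpha_1,\dots,\alpha_k$ are rationally independent, and

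$$\langle n\alpha_j\rangle\ge\kappa|n|^{-1-\tau}\qquad\text{for all }n\ne0\text{ and all }j.\tag{B2}$$

*Lower bound.* The bound $\kappa T^{-2\beta/(2\beta+1)}$ holds for every design. To see this, divide $[0,1]$ into $N\asymp T^{1/(2\beta+1)}$ cells. At least half of them contain at most $2T/N$ design points. Place bumps with zero integral, height $\kappa N^{-\beta}$, and arbitrary signs in these cells. Changing one sign gives a bounded Kullback–Leibler divergence, so Assouad's lemma applies (Tsybakov, 2009, theorem 2.12).

For the second bound, let $N=\lceil T^{(1+\beta+\tau\beta)/(2+\beta)}\rceil$. By the pigeonhole principle, there is $(n_1,n_2)\ne(0,0)$ with $|n_1|,|n_2|\le N$ and $\langle n_1\alpha_1-n_2\alpha_2\rangle\le N^{-2}$. By (B2), $n_1\ne0$. For a small constant $\kappa_0>0$, put

$$\psi_1(x)=\kappa_0N^{-\beta}\cos(2\pi n_1x),\qquad\psi(x)=\kappa_0N^{-\beta}\cos(2\pi n_2x).$$

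For $t\le T$, the differences $r_t=\psi_1(\alpha_1t)-\psi(\alpha_2t)$ satisfy

$$|r_t|\le2\pi\kappa_0TN^{-2-\beta}\le2\pi\kappa_0T^{-(1+\tau)\beta}.$$

By (B2), the points $\alpha_2t$ are at least $\kappa T^{-1-\tau}$ apart on the circle. The map $\alpha_2t\mapsto r_t$ thus has Hölder constant at most $C\kappa_0$. It extends to a function $r$ on the circle with the same Hölder constant and the same bound.

Set $\psi_2=-\psi-r$, and let all other components vanish. For small $\kappa_0$, these shapes belong to the class. They give $s(t)=0$ for every $t\le T$, so they cannot be distinguished from the zero signal. Hence, $R_T\ge\kappa_0^2N^{-2\beta}/8$.

*Upper bound.* Discarding at most half of the sample, we may assume that $T$ is a power of two. Put

$$a=\min\Big\{\frac1{2\beta+1},\frac{1+\beta}{2+\beta}\Big\}\le\frac1{\sqrt3},\qquad N=\lfloor T^a\rfloor,\qquad L=\lfloor T^{1-3\tau}\rfloor.$$

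By (B2), for each $j$ the harmonics $m\alpha_j$ with $|m|\le L$ are at least $\kappa T^{2\tau-1}$ apart.

Let $\omega=n\alpha_1$ with $0<|n|\le N$. For each $l\ge2$, at most one harmonic $\nu_l=m\alpha_l$ with $|m|\le L$ lies within $T^{\tau-1}$ of $\omega$, and it has $m\ne0$. If it exists, put $y_l=1/(T\langle\omega-\nu_l\rangle)$. Otherwise, put $y_l=0$. Call $n$ *resonant* if some such harmonic has $|m|\le N$. Set $\Pi_n=\prod_l(1+y_l)$ for resonant $n$, and $\Pi_n=1$ otherwise.

Take a smooth, nonzero function $\chi\ge0$ supported in $(0,1/2)$, and let $u_t=\chi(t/T)e(-\omega t)/\sum_{t'}\chi(t'/T)$. Then $|\hat u(\nu)|\le C_K(T\langle\nu-\omega\rangle)^{-K}$ for every $K$. If $n$ is not resonant, put $w=u$. Otherwise, put

$$\hat w(\nu)=\hat u(\nu)\prod_{l:\,y_l>0}\frac{1-e(\ell_l(\nu-\nu_l))}{1-e(\ell_l(\omega-\nu_l))},\qquad\ell_l=\ell\big(\omega-\nu_l,\lfloor T/(2k)\rfloor\big).$$

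By (A2), $w$ is a combination of translates of $u$ inside the sample, with coefficients of total modulus at most $C\Pi_n$. We estimate the $n$th Fourier coefficient of $\psi_1$ by $\sum_tw_tY_{t,T}$ for $0<|n|\le N$, and the other coefficients by zero.

The variance of this estimate is at most $C\Pi_n^2/T$. Three summations by parts bound the contribution of the trend by $C\Pi_n(T\langle\omega\rangle)^{-3}\le C\Pi_n/T$.

By Jackson's theorem, each $\psi_j$ is within $CD^{-\beta}$ in supremum norm of a trigonometric polynomial of degree $D$. We use $D=N$ for nonresonant $n$ and $D=L$ for resonant $n$. In either case, every term of these polynomials, other than the $n$th term of the first, is annihilated by $w$ or has frequency at least $T^{\tau-1}$ away from $\omega$. The polynomials thus contribute the $n$th coefficient of the approximant of $\psi_1$, up to $O(\Pi_nT^{-10})$.

For nonresonant $n$, the squared contributions of the approximation errors sum to at most $CN^{-2\beta}$ by the large sieve. For resonant $n$, each contribution is at most $C\Pi_nL^{-\beta}$ in modulus. Parseval's identity now gives

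$$R_T\le C\Big\{N^{-2\beta}+\frac NT+\Big(L^{-2\beta}+\frac1T\Big)\sum_{n\text{ resonant}}\Pi_n^2\Big\}.\tag{B3}$$

To bound the last sum, define

$$Z_{n,l}^D=\sum_{0<|m|\le D}\big(T\langle n\alpha_1-m\alpha_l\rangle\big)^{\tau-1}\,1\{\langle n\alpha_1-m\alpha_l\rangle\le T^{\tau-1}\}.$$

Its integral over $\alpha_l$ is at most $CDT^{\tau-1}$. Since $1+y_l\le2T^\tau y_l$ whenever $y_l>0$, we have

$$\sum_{n\text{ resonant}}\Pi_n^{1-\tau}\le2T^\tau\sum_{0<|n|\le N}\sum_{l=2}^kZ_{n,l}^N\prod_{l'\notin\{1,l\}}(1+Z_{n,l'}^L).$$

The integral of the right-hand side over $\alpha$ is at most $CN^2T^{2\tau-1}$. Apply Markov's inequality and the Borel–Cantelli lemma along the powers of two. For almost every $\alpha$, the left-hand side is eventually at most $N^2T^{3\tau-1}$. Consequently,

$$\sum_{n\text{ resonant}}\Pi_n^2\le(N^2T^{3\tau-1})^{2/(1-\tau)}\le T^{C\tau}N^4/T^2.$$

The last term in (B3) is therefore at most $CT^{C\tau}N^4T^{-2-\min(2\beta,1)}$.

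If $\beta>\beta^*$, then $(2\beta+1)^2>3$ and $a=1/(2\beta+1)$, so $3a<1+\min(2\beta,1)$. For small $\tau$, the last term is then $o(N/T)$. If $\beta\le\beta^*$, then $a=(1+\beta)/(2+\beta)$, and all three terms are at most $CT^{-2a\beta+C\tau}$. Letting $\tau$ decrease to zero along the rationals completes the proof. ∎

### Proof of Theorem 4

**(a)** Let $S_0$ be the true set. With probability tending to one, the supremum in (H3) is at most $\sqrt T\log T$. On this event, $S_0$ is adequate, so $|S_1|\le k$.

Let $S$ be adequate with $\Lambda(S)\subset\Lambda(S_1)$, and let $(s',g)$ satisfy (5). Suppose that some $\theta\in S_0$ divides no element of $S$. Then $s'$ has no frequency with reduced denominator $\theta$. For each such frequency $\omega$, take the weights of Lemma 1 for the set $S_0\cup S_1$, which has at most $2k$ elements.

The Fourier transform of $s(t)-s'(t)+m_0(t/T)-g_t$ is bounded by $2\sqrt T\log T$. Since $Q^6\le T^5$, (A1) and (A4) give

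$$|c_\omega|\le2\sqrt T\log T\int|\hat w|+C\|z\|T^{-5/2}\log T\le C\Pi(\omega)\frac{\log T}{\sqrt T}.$$

Summing the squares and applying (A5), we obtain

$$b^2\le C\,\frac{\log^2T}T\,(Q+\rho^{4k-2})\to0,$$

a contradiction. Thus, every such $S$ has $\Lambda(S)\supset\Lambda(S_0)$. This applies to $S_1$, so $S_0$ takes part in the second minimization. The selected set therefore has the same frequencies as $S_0$, and $\tilde S=S_0$.

**(b)** Take the divided difference of $\nu\mapsto\cos(2\pi\nu t)$ at the points $1/(Q-i)$, $0\le i<2k$, and multiply it by $Q^{-2(2k-1)}$. The result has the form $\sum_ia_i\cos(2\pi t/(Q-i))$ with $\kappa\le|a_i|\le C$. By the mean value theorem for divided differences, its modulus is at most $(2\pi/\rho)^{2k-1}$ for $t\le T$.

Let $s$ be a sufficiently large constant multiple of the first $k$ terms. Let $-s'$ be the same multiple of the last $k$ terms. Both $s$ and $s'$ lie in $\mathcal S(k,Q,b)$, and their sets of periods are disjoint. The Kullback–Leibler divergence between the two data laws is at most $CT\rho^{2-4k}/\min f=O(1)$. The two error probabilities of a test cannot both tend to zero.

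**(c)** Let $Q^2\le(1-\tau)T$. Distinct fractions with denominators at most $Q$ are at least $Q^{-2}$ apart. By the large sieve with $n=\lfloor(1-\tau/2)T\rfloor$, their Gram matrix is bounded below by $\kappa T$. For each such fraction $\omega\ne0$, there is thus a vector $u\in\mathbb C^n$ with $\|u\|^2\le C/T$ that is unbiased with respect to $\{1,\dots,Q\}$.

Multiply $\hat u(\nu)$ by $F_0(\nu)$ and by the average of $e((\nu-\omega)t)$ over $1\le t\le\tau T/4$. The resulting weights are admissible. By the Cauchy–Schwarz inequality, they satisfy (A4) with $\Pi(\omega)$ replaced by one. The argument for (a) now applies with no bound on $k$.

For the converse, we may take $Q=\lceil\sqrt{(1+\tau)T}\rceil$. Put $m=\lfloor T^{1/4}\rfloor$. The frequencies $1/q$ with $Q-m<q\le Q$ lie in an interval $I$ of length $(1+o(1))m/((1+\tau)T)$.

Let $\chi$ be smooth, equal to one on $[0,1]$, and supported in $(-\tau/4,1+\tau/4)$. Expand $\chi(t/T)e(t/q)$ in a Fourier series on the corresponding interval of length $L=(1+\tau/2)T$. The coefficient of $e(nt/L)$ is at most $C_K(1+|n-L/q|)^{-K}$ for every $K$. Keep only the integers $n$ within $\sqrt m$ of $LI$. There are fewer than $m$ of them, and the truncation error is $O(T^{-10})$.

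The $m$ truncated series are linearly dependent. Hence, there are coefficients with $\max_q|a_q|=a_{q_0}=1$ such that $\sum_qa_qe(t/q)=O(T^{-9})$ for $1\le t\le T$. Put

$$s(t)=4b\sum_{q\ne q_0}\cos(2\pi t/q),\qquad s'(t)=s(t)+2b\operatorname{Re}\sum_qa_qe(t/q).$$

Both signals lie in $\mathcal S(\infty,Q,b)$, and only $s'$ has $q_0$ among its periods. The Kullback–Leibler divergence between the two data laws tends to zero. ∎

## APPENDIX C

## PROOFS OF THEOREMS 5 AND 6

We condition on the covariates and write $Y=\mu+\varepsilon$. Let $\gamma$ and $f_\varepsilon$ be the autocovariance function and spectral density of $\{\varepsilon_t\}$. Put $b_S=\|M_S\mu\|^2$. For the true set $S_0$, the Lipschitz condition gives $b_{S_0}=O(T^{1/3})$. By Lemma 3,

$$\operatorname{tr}(M_SJ^rM_S\Gamma_T)=n_S\gamma(r)+O(T^{1/3})\tag{C1}$$

uniformly in $S$, for $r=0,\dots,p$.

### Proof of Theorem 5

**(a)** Put $E_T=\sqrt{Q\log T}+T^{1/3}$ and $D_S=T-n_S$. We have $D_S\le kQ+CT^{1/3}\le2T/3$.

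The vector $\varepsilon$ is the image of the innovations under a linear map of bounded norm. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) therefore gives, for each matrix $K$ with rank at most $D$ and norm at most two,

$$\mathbb P\big(|\varepsilon^\top K\varepsilon-\operatorname{tr}(K\Gamma_T)|>C(\sqrt{Dx}+x)\big)\le2\exp(-x).$$

Similarly, $\mathbb P(|v^\top\varepsilon|>C\|v\|\sqrt x)\le2\exp(-x)$ for each vector $v$.

Apply the first bound to $K=J^r-M_SJ^rM_S$, which has rank at most $2D_S$. Apply the second to the cross terms between $\mu$ and $\varepsilon$. There are at most $Q^k$ candidate sets, so we take $x=(k+1)\log T$ and use a union bound. Together with (C1), this gives

$$n_S\tilde\gamma_S(r)=T\hat\gamma(r)-D_S\gamma(r)+\mu^\top M_SJ^rM_S\mu+O_p\big(E_T+\sqrt{b_S\log T}\big)$$

uniformly in $S$. As $D_S(\hat\gamma(r)-\gamma(r))=O_p(D_S/\sqrt T)=O_p(E_T)$, we obtain

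$$n_S\big(\tilde\gamma_S(r)-\hat\gamma(r)\big)=\mu^\top M_SJ^rM_S\mu+O_p\big(E_T+\sqrt{b_S\log T}\big).\tag{C2}$$

The first term on the right is at most $b_S$ in modulus, and it equals $b_S$ for $r=0$.

The selected set $\hat S$ satisfies $\tilde\gamma_{\hat S}(0)\le\tilde\gamma_{S_0}(0)$. Since $T/3\le n_S\le T$, (C2) implies $b_{\hat S}=O_p(E_T+\sqrt{b_{\hat S}\log T})$, and hence $b_{\hat S}=O_p(E_T)$. Using (C2) again gives $\tilde\gamma_{\hat S}(r)-\hat\gamma(r)=O_p(E_T/T)$. The Yule–Walker map is smooth near $(\gamma(0),\dots,\gamma(p))$, which proves (a).

**(b)** We hide part of the error spectrum in a random mean, in the spirit of Wang, Brown, Cai, and Levine (2008). Let $\sigma_T^2=\sigma^2(1-C_0\lambda)$, and let $f_T$ be the AR spectral density with parameters $(\phi_T,\sigma_T^2)$. For a large constant $C_0$, the function $g=(f_\varepsilon-f_T)/\lambda$ is nonnegative. Its Fourier coefficients $g_r$ decay exponentially, uniformly in $T$ and in $\kappa\le1$.

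Draw $\theta$ uniformly from the integers in $[Q/2,Q]$. Given $\theta$, let $s$ be a centered Gaussian sequence with covariance

$$\lambda\sum_{m\in\mathbb Z}g_{t-u+m\theta}=\frac\lambda\theta\sum_{a=0}^{\theta-1}g\Big(\frac a\theta\Big)e\Big(\frac{a(t-u)}\theta\Big).$$

This is a valid covariance, and $s$ has period $\theta$. Given $\theta$, the data are centered Gaussian with covariance $\Gamma_T+\lambda K_\theta$. Here, $\Gamma_T$ belongs to $(\phi^*,\sigma^2)$, and $K_\theta$ has entries $\sum_{m\ne0}g_{t-u+m\theta}$.

These entries are bounded, and their absolute row sums are at most $CT/Q=O(\log T)$. The matrix $A_\theta=\lambda\Gamma_T^{-1/2}K_\theta\Gamma_T^{-1/2}$ therefore satisfies

$$\|A_\theta\|=o(1/\log T),\qquad\operatorname{tr}A_\theta^2\le C\lambda^2T^2/Q=C\kappa^2\log T.$$

Let $L_\theta$ be the likelihood ratio with respect to $N(0,\Gamma_T)$, and let $\mathbb E_0$ denote expectation under that law. A Gaussian integral gives

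$$\mathbb E_0[L_\theta L_{\theta'}]=\det(I-A_\theta A_{\theta'})^{-1/2}=\exp\{\tfrac12\operatorname{tr}(A_\theta A_{\theta'})+o(1)\}.\tag{C3}$$

For small $\kappa$, this is at most $T^{1/4}$ for every pair.

Call $(\theta,\theta')$ *separated* if $|m\theta-m'\theta'|>\log^2T$ for all $1\le m,m'\le3T/Q$. Two independent draws fail to be separated with probability at most $C(T/Q)^2\log^2T/Q=o(T^{-1/2})$.

The $(t,u)$ entry of $K_\theta$ is $O(T^{-10})$ unless $|t-u|$ is within $\frac13\log^2T$ of some $m\theta$ with $1\le m\le3T/Q$. Moreover, $\Gamma_T^{-1}$ has bounded entries that vanish for $|t-u|>p$. For separated pairs, it follows that

$$\operatorname{tr}(A_\theta A_{\theta'})=\lambda^2\operatorname{tr}(\Gamma_T^{-1}K_\theta\Gamma_T^{-1}K_{\theta'})=o(1).$$

Averaging (C3) shows that the likelihood ratio of the mixture has second moment $1+o(1)$. The total variation distance thus tends to zero.

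Every estimator has asymptotically the same distribution under the two laws. Their first AR coefficients differ by $\lambda$, and $\sqrt T\lambda=\kappa\sqrt{Q\log T/T}$ is bounded away from zero. The scaled estimation error cannot have the centered oracle limit under both laws. If $\sqrt T\lambda\to\infty$, it cannot be tight under both. ∎

### Proof of Theorem 6

We have $n_S=n+O(T^{1/3})$ and $T^{1/3}=o(\sqrt n)$. The terms of $n_S\tilde\gamma_S(r)$ that involve $\mu$ are $O_p(T^{1/3})$. The remaining term is $\xi_r=\varepsilon^\top M_SK_rM_S\varepsilon$, where $K_r=(J^r+(J^r)^\top)/2$.

By (C1), $\mathbb E\xi_r=n\gamma(r)+o(\sqrt n)$. By Gaussianity and Lemma 3,

$$\operatorname{Cov}(\xi_r,\xi_{r'})=2\operatorname{tr}(M_SK_rM_S\Gamma_TM_SK_{r'}M_S\Gamma_T)=2n\int_0^1\cos(2\pi r\nu)\cos(2\pi r'\nu)f_\varepsilon(\nu)^2d\nu+o(n).$$

Every linear combination of the $\xi_r-\mathbb E\xi_r$ is a weighted sum of independent centered $\chi_1^2$ variables with bounded weights. Lyapunov's theorem shows that $\sqrt n(\tilde\gamma_S(r)-\gamma(r))_{r=0}^p$ is asymptotically normal. The limiting covariance is Bartlett's formula, so the limit equals that of $\sqrt T(\hat\gamma(r)-\gamma(r))_{r=0}^p$. All bounds are uniform in the covariates. Applying the delta method to the Yule–Walker map completes the proof. ∎
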